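\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\EB{{\mathbb E}}
\def\PB{{\mathbb P}}
\def\RB{{\mathbb R}}
\def\CM{{\mathcal C}}
\def\DM{{\mathcal D}}
\def\EM{{\mathcal E}}
\def\Agg{{\bf Agg}}
\def\clip{{\rm clip}}

\begin{document}
\title{On the Optimal Allocation of Batch Sizes for\\ Byzantine-Robust Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Shi and Li studied the batch size of Byzantine-robust distributed learning under a fixed total number of gradient computations, assuming that all $m$ workers use the same batch size. We determine what this assumption costs. Suppose that the server may deal $s$ different batch sizes to the workers at random. We find the minimax aggregation error, up to universal constants, for every $m$, every $s$ and every Byzantine fraction $0<\delta<1/2$. For fixed $\delta$, robustness multiplies the required number of gradients by $\Theta(m)$ with one size, by $\Theta(\log m)$ with two, by $\Theta(\log\log m)$ with three, and so on. We then prove matching upper and lower bounds for non-convex SGD with translation-equivariant aggregators and no momentum. Without normalization the same hierarchy appears. With normalization one size suffices, and the overhead is constant for $\delta\le 1/3$ and of order $\min\{m/(1-2\delta),(1-2\delta)^{-3}\}$ beyond. Finally, we locate the batch size that minimizes the worst-case error of the normalized method. It increases with $\delta$ when all workers must participate. When workers may be left idle, it instead decreases like $\sqrt{1-2\delta}$ over the range $m^{-1/2}\le 1-2\delta\le 1/3$.
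\end{abstract}

\section{Introduction}
In Byzantine-robust distributed learning (BRDL), a server trains a model with $m$ workers, a fraction $\delta$ of which may send arbitrary messages. The usual defense is a robust aggregator \cite{blanchard,yin,karimireddy}. Attackers can hide in the noise of the other workers, so the aggregation error remains proportional to that noise even when all workers sample from the same distribution.

Yang, Shi and Li \cite{yang} asked how large the batches should be when the total number $\CM$ of gradient computations is fixed. They minimized convergence upper bounds, found that the minimizing batch size increases with $\delta$, and proposed a normalized method called ByzSGDnm. For $\delta$ bounded away from $1/2$, their bounds need about $1+\delta m$ times as many gradients as SGD without attacks. The same factor appears in \cite{karimireddy} and in the partial-participation method of \cite{otsuka}. Shi et al.\ \cite{shi} proved it optimal for a class of methods with equal batches and a worst-case robust aggregator.

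Sampling a few workers can avoid this factor, but a small sample sometimes has a Byzantine majority. Allouah et al.\ \cite{allouah} take a sample whose size grows logarithmically with the number of iterations, and prove convergence conditionally on no bad sample occurring. Malinovsky et al.\ \cite{malinovsky} survive bad samples by clipping the updates of a variance-reduced method. These two works are the closest to our upper bounds. In statistics, estimation from untrusted batches has been studied for equal sizes \cite{qiao} and for given unequal sizes \cite{ng}. To our knowledge, the best way to \emph{divide} a gradient budget among untrusted workers has not been determined.

We study this question by dropping the simplifying assumption of \cite{yang} that the batch sizes are equal. Our contributions are the following.
\begin{itemize}
\item We prove a lower bound on the aggregation error for every allocation with $s$ batch sizes and every aggregator. Each additional size takes one more logarithm of the overhead.
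\item We give a polynomial-time aggregator that attains the bound for all $m$, $\delta$ and $s$, in every dimension.
\item We find the optimal convergence order of robust SGD with and without normalization, all the way to the breakdown point. This gives a provable advantage of normalization under attacks.
\item We find the order of the batch size that minimizes the worst-case error itself, and show that its monotonicity in $\delta$ depends on all workers taking part.
\end{itemize}
The work is theoretical, and all proofs are in the appendices.

\section{Preliminary}
We minimize $F(w)=\EB_\xi[\ell(w,\xi)]$ over $w\in\RB^d$, starting from $w_0$. Every worker can draw fresh independent samples $\xi$. There are $f=\delta m$ Byzantine workers, with $1\le f<m/2$. We keep the assumptions of \cite{yang}, with $\sigma,F_0,L>0$.

\begin{assumption}[Bounded variance]
For all $w$, $\nabla\ell(w,\xi)$ has mean $\nabla F(w)$ and $\EB\|\nabla\ell(w,\xi)-\nabla F(w)\|^2\le\sigma^2$.
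\end{assumption}
\begin{assumption}[Bounded gap]
$F(w_0)-\inf F\le F_0$.
\end{assumption}
\begin{assumption}[$L$-smoothness]
$\nabla F$ is $L$-Lipschitz.
\end{assumption}

We allow the server to choose the batch sizes as follows.

\begin{definition}[Batch design]
A \emph{design} with budget $N$ and $s$ sizes is a distribution over integer vectors $B_1\ge\dots\ge B_m\ge0$ with $\sum_kB_k\le N$, whose positive entries belong to a fixed set of at most $s$ values. In each iteration the server draws such a vector and deals the $m$ \emph{slots} to the workers by a fresh uniform permutation. A non-Byzantine (honest) worker in slot $k$ sends the average $x_k$ of $B_k$ stochastic gradients. Slots with $B_k=0$ are idle. An \emph{aggregator} $\Agg$ is any possibly randomized function of the \emph{observation} $(B_k,x_k)_{k\le m}$. It may depend on $m$, $f$ and $\sigma$.
\end{definition}

The Byzantine workers collude. They know the problem, the batch sizes, the permutation and all honest messages. Their identities are fixed before the permutation is drawn, so their slots form a uniform $f$-subset of $[m]=\{1,\dots,m\}$. Our lower bounds use one Byzantine set throughout training, as in \cite{yang}. Our upper bounds allow a new set in every iteration. The \emph{equal design} of \cite{yang} has $B_k=N/m$ for all $k$.

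We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to universal constants, and put
\[
\gamma=1-2\delta,\qquad \kappa=\frac{\delta}{1-2\delta},\qquad h=\ln\frac1{4\delta(1-\delta)}=-\ln(1-\gamma^2).
\]
The quantity $h$ governs how fast the probability of a Byzantine majority decays with the size of a random group. Let $\lambda_1=\max\{1,hf\}$, $\lambda_{i+1}=\max\{1,\ln\lambda_i\}$ and $\lambda_\infty=1$. Our results are expressed through
\begin{equation}\label{eq:nu}
\nu_s=\min\Big\{m,\ \frac1\delta+\frac{\lambda_s}{h}\Big\},\qquad s=1,2,\dots,\infty .
\end{equation}
For fixed $\delta$ and large $m$, the numbers $\nu_1,\nu_2,\nu_3,\dots$ have orders $m,\ \ln m,\ \ln\ln m,\dots$, and they reach $\nu_\infty$ after $O(\log^*m)$ steps. We always have $\nu_s\ge1/\delta$. If $\delta\le1/3$, then $1\le\kappa\nu_\infty\le12$. If $\delta\ge1/3$, then $\kappa\nu_\infty\asymp\min\{m/\gamma,\gamma^{-3}\}$.

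\section{Methodology}
\subsection{Effect of Batch Allocation on Aggregation Error}
We begin with one iteration. A \emph{scenario} consists of a law of stochastic gradients, with some mean $\mu$ and variance at most $\sigma^2$, together with an attack. It is \emph{scalar} if $d=1$. The \emph{overlap} of two laws is one minus their total variation distance.

The next lemma drives all our lower bounds. The attackers can neutralize the small batches, however many there are, and the large batches then act as noisy votes.

\begin{lemma}\label{lem:two}
Let $b>0$, $0\le b'\le b$, and let $n$ be an integer with $0\le n\le f/2$. Suppose that in every vector of a design at most $n$ entries exceed $b$ and at most $f/2$ entries exceed $b'$. Then there are two scalar scenarios whose means differ by $\Delta=\frac{\sigma}{20}\sqrt{\kappa/b}$ and whose observations have overlap at least
\[
\Big(1-\frac{b'}{2b}\Big)\max\Big\{\frac12e^{-11hn},\ 1-\sqrt{6hn}\Big\}.
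\]
\end{lemma}

The proof builds on the two-point contamination argument of robust statistics \cite{chen}. Two additions are needed. One pair of distributions must be hard for all batch sizes below $b$ at once, which we achieve with truncated Cauchy noise. Also, the attack must use only the given $f$ slots, even when $m=2f+1$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every design with budget $N$ and $s$ sizes, and every aggregator, some scalar scenario has
\[
\EB|\Agg-\mu|\gtrsim\sigma\sqrt{\kappa\nu_s/N}.
\]
If no batch size exceeds $B$, then some scalar scenario has $\EB|\Agg-\mu|\gtrsim\sigma\sqrt{\kappa/B}$.
\end{theorem}

The iterated logarithm arises as follows for fixed $\delta$. A group of $n$ large batches is misleading with probability $e^{-\Theta(n)}$, and the server must then rely on the next batch size. That size can therefore be smaller by a factor of only $e^{O(n)}$, so the next group has only $e^{O(n)}$ members. The last group must have $\Omega(f)$ members.

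\subsection{Nested Centered Clipping}
Algorithm~\ref{alg} follows this picture. It starts from a large group with small batches. Smaller groups with larger batches then correct the estimate, each by a limited amount. We write $\clip_r(x)=x\min\{1,r/\|x\|\}$. The \emph{majority center} of a list of points is the point of the list around which the smallest closed ball contains more than half of the list, with ties broken by position. This center is classical \cite{nemirovski,hsu}. Centered clipping is from \cite{karimireddy}, and checking each estimate against a safer one is in the spirit of Lepski's method \cite{lepski}.

\begin{algorithm}[ht]
\caption{Nested centered clipping}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $m$, $f$, $\sigma$, budget $N\ge2m$, number of sizes $s$;
\STATE Let $S$ be the smaller of $s$ and the first index $i$ with $\lambda_i<2$;
\STATE For $i\le S$, set $n_i=\min\{m,\lceil24\nu_i\rceil\}$, \ $v_i=2^{S-i+2}n_i\sigma^2/N$ \ and \ $r_i=\sqrt{2v_i/(\delta\gamma)}$;
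\STATE Set $B_k=\lceil\sigma^2/v_i\rceil$ for the largest $i$ with $k\le n_i$, and $B_k=0$ if $k>n_1$;
\STATE Deal the slots at random and receive $x_1,\dots,x_{n_1}$;
\STATE For $i\le S$, let $z_i$ be the majority center of $x_1,\dots,x_{n_i}$, and set $y_1=z_1$;
\FOR{$i=1$ {\bf to} $S-1$}
\STATE $y_{i+1}=y_i+\clip_{6r_i}(z_{i+1}-y_i)$;
\ENDFOR
\STATE Output $\Agg=y_S+\frac1{n_S}\sum_{k\le n_S}\clip_{6r_S}(x_k-y_S)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
The design of Algorithm~\ref{alg} has budget $N$, at most $s$ sizes, and no batch larger than $N/\nu_s$. In every dimension and every scenario,
\[
\EB\|\Agg-\mu\|^2\lesssim\kappa\nu_s\sigma^2/N .
\]
\end{theorem}

Thus, for $N\ge 2m$, the minimax squared error with $s$ sizes has order $\kappa\nu_s\sigma^2/N$. The equal design has squared error $\gtrsim\kappa m\sigma^2/N$. By the second part of Theorem~\ref{thm:lower}, giving all $m$ workers a batch of size $N/\nu_s$ would improve on Algorithm~\ref{alg} by only a constant factor.

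The algorithm uses a random assignment and a bound on the noise. Neither can be dropped.

\begin{proposition}\label{prop:need}
Fix a design with budget $N\ge2m$ and an aggregator. Some scalar scenario has $\EB|\Agg-\mu|\gtrsim\sigma\sqrt{f/N}$ if either (i) the Byzantine set may be chosen after the slots are dealt, or (ii) the aggregator returns $\mu$ almost surely in every scenario of variance zero.
\end{proposition}

Condition (ii) holds for any aggregator that does not know $\sigma$ and guarantees an error proportional to $\sigma$. For such aggregators and $\delta\le1/3$, no allocation removes the factor $1+\delta m$.

\section{Convergence}
We now run $T$ iterations of a design with $TN\le\CM$. (In \cite{yang} only honest computations are counted, which changes $\CM$ by a factor of at most two.) Let $u_t$ be the aggregated gradient at $w_t$. For a learning rate $\eta>0$, consider
\[
w_{t+1}=w_t-\eta u_t\quad\text{(plain)},\qquad\qquad w_{t+1}=w_t-\eta\frac{u_t}{\|u_t\|}\quad\text{(normalized)},
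\]
with $0/0=0$. These are the updates of ByzSGDm and ByzSGDnm in \cite{yang} with momentum parameter zero. In this section, the aggregator may be any \emph{translation-equivariant} rule, meaning that adding a vector to all messages adds it to the output. Krum, the usual medians and Algorithm~\ref{alg} are examples.

Let $\EM$ be the supremum of $\frac1T\sum_{t<T}\EB\|\nabla F(w_t)\|$ over all attacks and all problems satisfying Assumptions 1--3. The two updates are sensitive to different things. The plain update suffers from the size of the aggregation error, even if large errors are rare.

\begin{lemma}\label{lem:plain}
If some scalar scenario has $\EB|\Agg-\mu|\ge R$, then the plain update has $\EM\gtrsim\min\{\sqrt{LF_0},(LF_0R^2/T)^{1/4}\}$ for every $\eta$.
\end{lemma}

The normalized update is limited by how well nearby gradients can be told apart.

\begin{lemma}\label{lem:norm}
Suppose that two scalar scenarios have means differing by $\Delta$ and observations within total variation distance $\tau$. If $16\Delta^2\max\{1,\tau^2T\}\le LF_0$, then the normalized update has $\EM\gtrsim\Delta$ for every $\eta$.
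\end{lemma}

Combining these lemmas with the previous section gives the optimal orders. Define
\[
\epsilon(\nu)=\Big(\frac{\kappa\nu LF_0\sigma^2}{\CM}\Big)^{1/4},\qquad
B^*(\nu)=\frac{\kappa\sigma^2}{\epsilon(\nu)^2}=\Big(\frac{\kappa\sigma^2\CM}{\nu LF_0}\Big)^{1/2}.
\]

\begin{theorem}\label{thm:rate}
Consider the following classes of methods and values of $\nu$:
\begin{enumerate}
\item[(a)] either update with the equal design, and $\nu=m$;
\item[(b)] the plain update with $s$ sizes, and $\nu=\nu_s$;
\item[(c)] the normalized update with any number of sizes, and $\nu=\nu_\infty$.
\end{enumerate}
In each class, every choice of $T$, $N$, $\eta$, design and aggregator has $\EM\gtrsim\min\{\sqrt{LF_0},\epsilon(\nu)\}$. Conversely, if $2m\le\nu B^*(\nu)\le\CM$, which holds for all large $\CM$, some choice has $\EM\lesssim\epsilon(\nu)$. It uses $T\asymp LF_0/\epsilon(\nu)^2$ iterations and batches of size at most $B^*(\nu)$. In (a) and (c) it uses a single batch size, of order $B^*(\nu)$.
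\end{theorem}

\begin{table}[ht]
\centering
\caption{Order of the number of gradients needed for a small error $\epsilon$, in units of $LF_0\sigma^2/\epsilon^4$, for fixed $\delta$ and large $m$. Every entry is both an upper and a lower bound.}\label{tab}
\smallskip
\begin{tabular}{lccccc}
\toprule
Update & Equal design & $s=1$ & $s=2$ & $s=3$ & Unrestricted\\
\midrule
Plain & $m$ & $m$ & $\ln m$ & $\ln\ln m$ & $1$\\
Normalized & $m$ & $1$ & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} illustrates the theorem. At a given error, all classes use the same order of iterations and the same bound on the largest batch, so the savings need no extra parallel time. For $\delta\le1/3$, class (c) reaches error $\epsilon$ with $O(LF_0\sigma^2/\epsilon^4)$ gradients in total. This removes the factor $1+\delta m$ of \cite{yang,karimireddy,shi}, and it needs neither the logarithm nor the conditioning of \cite{allouah}. No method can do better in high dimension: even without attacks, every randomized algorithm needs $\Omega(LF_0\sigma^2/\epsilon^4)$ stochastic gradients to reach expected gradient norm $\epsilon$, for $\epsilon$ below a small multiple of $\sqrt{LF_0}$ \cite{arjevani}.

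Finally, we return to the optimal batch size.

\begin{proposition}\label{prop:batch}
Consider the normalized update with $n$ active slots of common batch size $B$. Suppose that either (i) $n=m$ and $\nu=m$, or (ii) $n$ is arbitrary, $\delta\ge1/3$ and $\nu=\nu_\infty$. With $B^*=B^*(\nu)$, every such method has
\[
\EM\gtrsim\min\Big\{\sqrt{LF_0},\ \ \epsilon(\nu)\max\big\{(B/B^*)^{1/2},\,(B^*/B)^{1/6}\big\}\Big\}.
\]
\end{proposition}

Together with Theorem~\ref{thm:rate}, this shows that for large $\CM$ every batch size that minimizes $\EM$ has order
\[
\sqrt{\frac{\delta}{(1-2\delta)m}\cdot\frac{\sigma^2\CM}{LF_0}}\ \ \text{in case (i)},\qquad
\sqrt{\max\Big\{1-2\delta,\frac1{(1-2\delta)m}\Big\}\frac{\sigma^2\CM}{LF_0}}\ \ \text{in case (ii)},
\]
where $n$ is also optimized in case (ii). The first expression increases with $\delta$. This confirms the qualitative conclusion of \cite{yang} for the worst-case error itself, at momentum zero. The second decreases with $\delta$ until $1-2\delta=m^{-1/2}$, by a total factor of order $m^{1/4}$. In that range a stronger attack is better met by more workers with smaller batches.

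\section{Conclusion}
Equal batch sizes can waste a factor of order $m$ in gradient computations. With $s$ randomly dealt sizes, $m$ is replaced by the quantity $\nu_s$ in \eqref{eq:nu}, and no aggregator does better. Normalization reaches the end of this hierarchy with a single size. Our training lower bounds concern constant learning rates and equivariant aggregators without memory. They do not cover local momentum or methods that track workers over time. It remains open whether the overhead $(1-2\delta)^{-3}$ is necessary for arbitrary algorithms that receive mini-batch averages when the Byzantine set changes in every iteration.

\begin{thebibliography}{99}\small
\bibitem{allouah} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk and S. Voitovych. Byzantine-robust federated learning: Impact of client subsampling and local updates. ICML, 2024.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.
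\bibitem{blanchard} P. Blanchard, E. M. El Mhamdi, R. Guerraoui and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.
\bibitem{chen} M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. Annals of Statistics, 2018.
\bibitem{cutkosky} A. Cutkosky and H. Mehta. Momentum improves normalized SGD. ICML, 2020.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
\bibitem{hsu} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
\bibitem{karimireddy} S. P. Karimireddy, L. He and M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
\bibitem{lepski} O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications, 1991.
\bibitem{malinovsky} G. Malinovsky, P. Richt\'arik, S. Horv\'ath and E. Gorbunov. Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences. arXiv:2311.14127.
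\bibitem{nemirovski} A. Nemirovski and D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
\bibitem{ng} J. K. C. Ng, T. B. Berrett and Y. Yu. Federated differential privacy with batch contamination. arXiv:2611.23551.
\bibitem{otsuka} K. Otsuka, Y. Takezawa and M. Yamada. Delayed momentum aggregation: Communication-efficient Byzantine-robust federated learning with partial participation. ICML, 2026.
\bibitem{qiao} M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. ITCS, 2018.
\bibitem{shi} Q. Shi, J. Peng, K. Yuan, X. Wang and Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337.
\bibitem{tsybakov} A. Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.
\bibitem{yang} Y.-R. Yang, C.-W. Shi and W.-J. Li. On the optimal batch size for Byzantine-robust distributed learning. arXiv:2305.13856.
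\bibitem{yin} D. Yin, Y. Chen, K. Ramchandran and P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. ICML, 2018.
\end{thebibliography}

\appendix
\section{Lower Bounds for Aggregation}
We use one elementary pair of scenarios without attack. Let $p=\min\{1,\Delta^2/\sigma^2\}$. Compare the constant $0$ with the variable that equals $\Delta/p$ with probability $p$ and $0$ otherwise. The latter has mean $\Delta$ and variance at most $\sigma^2$. By a union bound, the observations have total variation distance
\begin{equation}\label{eq:clean}
\tau\le N\Delta^2/\sigma^2 .
\end{equation}

\subsection{The hard distributions}
\begin{lemma}\label{lem:dist}
Let $\Delta>0$ and $0\le b'\le b$. There are laws $\DM_0,\DM_1$ on $\RB$ with means $0,\Delta$ and variances at most $\sigma^2$ such that, for $c\in\{b',b\}$ and every integer $1\le B\le c$, the averages of $B$ samples from the two laws have overlap at least $(1+100c\Delta^2/\sigma^2)^{-1}$.
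\end{lemma}
\begin{proof}
Let $p=\min\{1,3\Delta^2/\sigma^2\}$, and let $Y$ equal $\Delta/p$ with probability $p$ and $0$ otherwise. Its mean is $\Delta$ and its variance is at most $\sigma^2/3$. For each $c$ we construct a centered variable $\zeta_c$, of variance at most $\sigma^2/3$, for which the averages of $\zeta_c$ and of $\zeta_c+Y$ have the required overlap. Adding the same independent noise to two variables cannot reduce their overlap. So the laws of $\zeta_b+\zeta_{b'}$ and $\zeta_b+\zeta_{b'}+Y$, with independent summands, prove the lemma.

Put $y=c\Delta^2/\sigma^2$. If $y\le1/6$, take $\zeta_c=0$. The overlap is at least $1-cp\ge1-3y\ge1/(1+6y)$.

If $y>1/6$, let $X$ be symmetric Cauchy with scale $a=\Delta/(12y)\le\Delta$. Let $M=6c\Delta$ and $\zeta_c=X{\bf 1}\{|X|\le M\}$. Then $\EB\zeta_c^2\le2aM/\pi=\sigma^2/\pi$. An average of independent copies of $X$ has the law of $X$. Hence the average $\bar\zeta$ of $B\le c$ copies of $\zeta_c$ is within total variation distance $c\,\PB(|X|>M)\le 2ac/(\pi M)\le a/(8\Delta)$ of $X$. For $0\le t\le2\Delta$, the overlap of $X$ and $X+t$ is
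\[
2\PB(X>t/2)\ge\frac2\pi\arctan\frac a\Delta\ge\frac a{2\Delta}.
\]
So $\bar\zeta$ and $\bar\zeta+t$ have overlap at least $a/(4\Delta)$. By Markov's inequality, the average of $B$ copies of $Y$ lies in $[0,2\Delta]$ with probability at least $1/2$. Overlap is concave in each law, so the final overlap is at least $a/(8\Delta)=1/(96y)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}
Take $\DM_0,\DM_1$ from Lemma~\ref{lem:dist}, noting that $100b\Delta^2/\sigma^2=\kappa/4$. These laws do not depend on the batch vector, so we may condition on that vector. Regard idle slots as sending a fixed symbol. Call slot $k$ \emph{large} if $k\le n$, \emph{medium} if $n<k\le f/2$, and \emph{small} otherwise. Medium slots have $B_k\le b$, and small slots have $B_k\le b'$.

\paragraph{Flags.} Put $\omega_k=(1+\kappa/4)^{-1}$ for medium slots and $\omega_k=(1+\kappa b'/(4b))^{-1}$ for small slots. By Lemma~\ref{lem:dist}, there is a law $Q_k$ such that both honest message laws in slot $k$ dominate $\omega_kQ_k$. In either scenario we can therefore flag the honest slots $k>n$ independently with probabilities $\omega_k$, so that a flagged message has law $Q_k$. The attackers can sample the flags from their conditional law given the messages.

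\paragraph{A uniform set of flagged slots.} Let $Z$ be the Byzantine slots and $H$ the honest slots that are not large. Using only $Z$, the flags and extra coins, we construct an event $E$ and, on $E$, a set $U\subseteq H$ of $\gamma m=m-2f$ flagged slots.

A uniform $\gamma m$-subset of $H$ can be drawn by scanning $H$ in order and including each slot with probability (number still needed)/(number not yet scanned). At least $\gamma m+f/2$ honest slots are small. While medium slots are scanned, the inclusion probability is thus at most $\gamma m/(\gamma m+f/2)=(1+\kappa/2)^{-1}\le\omega_k$. We perform this part of the scan by including only flagged slots, with the inclusion probability divided by $\omega_k$.

Next consider an infinite independent sequence of flags with the probability used for small slots. The expected number of unflagged terms before the $\gamma m$-th flagged one is $\gamma m\cdot\kappa b'/(4b)=fb'/(4b)$. By Markov's inequality, at least $\gamma m$ honest small slots are flagged with probability at least $p_0=1-b'/(2b)$. Thin this event with an independent coin to obtain $E$ with $\PB(E\mid Z)=p_0$. On $E$, complete $U$ by a uniform choice among the flagged small slots. These flags are exchangeable and independent of the scan of medium slots. Hence, given $E$, the set $Z$ is still uniform, and $U$ is a uniform $\gamma m$-subset of $H$.

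\paragraph{The attack.} On $E$ in scenario $i\in\{0,1\}$, put $Z_i=Z$ and $Z_{1-i}=[m]\setminus(Z\cup U)$. Both sets have $f$ elements. Every partition $(Z_0,Z_1,U)$ with these sizes and with $U\cap[n]=\emptyset$ has positive probability in both scenarios. Given $E$ and the partition, the messages on $U$ have law $\prod_{k\in U}Q_k$ and are independent of the other honest messages. Let $K_i$ be the conditional law of those other messages, which lie on $Z_{1-i}$, in scenario $i$.

In scenario $i$ the attackers fill their slots $Z_i$ with an independent draw from $K_{1-i}$. Outside $E$ they send zeros. Given $E$ and the partition, the message vector now has the same law in both scenarios. Moreover, given $E$ and $Z_0\cap[n]$, the partition is uniform over the compatible partitions in both scenarios. The observations therefore have overlap at least $p_0$ times the overlap of $P$ and $P'$, the two conditional laws of $Z_0\cap[n]$ given $E$.

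\paragraph{The large slots.} Under $P$ this set is the intersection of $[n]$ with a uniform $f$-subset of $[m]$. Under $P'$ it is the intersection with a uniform $(m-f)$-subset. Reveal the slots in order. If $j$ of the first $i<n$ belong to the set, the next one belongs with probability $p=\frac{f-j}{m-i}$ under $P$ and $p'=\frac{m-f-j}{m-i}$ under $P'$. Since $i\le f/2$, we have $p'-p\le4\gamma/3$, and both $p'/p$ and $(1-p)/(1-p')$ are at most $1+2/\kappa\le\big(\frac{1+\gamma}{1-\gamma}\big)^2$. The Kullback--Leibler divergence of this step is at most its symmetrized version,
\[
(p'-p)\ln\frac{p'(1-p)}{p(1-p')}\le\frac{16}3\gamma\ln\frac{1+\gamma}{1-\gamma}=\frac{32}3\sum_{k\ge1}\frac{\gamma^{2k}}{2k-1}\le11h .
\]
Thus $D={\rm KL}(P\|P')\le11hn$. By the Bretagnolle--Huber and Pinsker inequalities \cite{tsybakov}, the overlap is at least $\max\{e^{-D}/2,\,1-\sqrt{D/2}\}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
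Let $R$ be the supremum of $\EB|\Agg-\mu|$ over scalar scenarios. We may assume $R<\infty$. Two scenarios with mean gap $\Delta$ and overlap $\omega$ give $R\ge\Delta\omega/2$ by the triangle inequality. If at most $n\le f/2$ batches exceed $b$, then Lemma~\ref{lem:two} with $b'=b$ gives
\begin{equation}\label{eq:step}
R^2\ge\frac{\kappa\sigma^2}{160^2\,b}\,e^{-22hn}.
\end{equation}
Taking $n=0$ and $b=B$ proves the second claim. Taking $n=0$ and $b=N$ gives $R^2\gtrsim\kappa\sigma^2/N$, and \eqref{eq:clean} with $\Delta^2=\sigma^2/(2N)$ gives $R^2\gtrsim\sigma^2/N$. Since $1+2\kappa=\kappa/\delta$,
\begin{equation}\label{eq:base}
R^2\gtrsim\frac{\kappa\sigma^2}{N}\cdot\frac1\delta .
\end{equation}

Let the allowed sizes be $b_1>\dots>b_s$, adding unused sizes if necessary. Put
\[
y_0=0,\qquad y_j=22hN/b_j,\qquad a=22\cdot160^2\,hNR^2/(\kappa\sigma^2).
\]
No batch exceeds $b_1$, and at most $\lfloor N/b_j\rfloor$ batches exceed $b_{j+1}$. So \eqref{eq:step} gives $y_{j+1}\le ae^{y_j}$ whenever $j<s$ and $y_j\le11hf$. If $y_s\le11hf$, then at most $f/2$ slots are active and \eqref{eq:step} applies with arbitrarily small $b$, contradicting $R<\infty$. Hence there is a first index $J\in[s]$ with $y_J>11hf$.

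If $a\le1/e$, induction gives $y_j\le ea\le1$ for $j\le J$, and so $a\ge hf$. Otherwise put $a'=ea>1$. We claim that $\lambda_i\le y_{J-i+1}+a'$ for $1\le i\le J$. This is clear for $i=1$. If it holds for some $i<J$, then $\lambda_i\le2a'e^{y_{J-i}}$, and $\ln(2a')\le a'$ gives the claim for $i+1$. Therefore $\lambda_s\le\lambda_J\le y_1+a'\le2a'$.

In both cases $a\gtrsim\min\{hf,\lambda_s\}$, that is, $R^2\gtrsim(\kappa\sigma^2/N)\min\{f,\lambda_s/h\}$. If $f\ge\lambda_s/h$, combine this with \eqref{eq:base}. If $f<\lambda_s/h$, then $hf<\lambda_1$, so $h<1$ and $\delta>1/11$. In that case $f\ge m/11\ge\nu_s/11$. \qed

\subsection{Proof of Proposition~\ref{prop:need}}
Let $p=f/(2N)$. Consider gradients equal to $\sigma/\sqrt p$ with probability $p$ and to $0$ otherwise, with no attack. Their mean is $\sigma\sqrt p$. With probability at least $1/2$, at most $f$ messages are nonzero.

In case (i), suppose instead that all gradients are $0$. The attackers can sample the message vector of the first scenario and reproduce it whenever its support has size at most $f$. The two scenarios have overlap at least $1/2$, which gives the bound.

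In case (ii), fix a batch vector of the design and a message vector with at most $f$ nonzero entries. When all gradients are $0$, the Byzantine slots cover its support with positive probability, and the attackers can then produce it. So the aggregator returns $0$ on it almost surely. In the first scenario, the error is thus $\sigma\sqrt p$ with probability at least $1/2$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\paragraph{The design.} The $n_i$ are nonincreasing, with $\nu_i\le n_i\le25\nu_i$, and $\nu_s\le\nu_S\le2\nu_s$. The total batch size is at most $\sum_{i\le S}2^{i-S-2}N+n_1\le N$. The largest batch is at most $N/(4n_S)+1\le N/\nu_s$. For $i<S$ we have $\lambda_{i+1}\le\lambda_i/2$ and $r_{i+1}\le r_i/\sqrt2$. Hence $\lambda_i\ge2^{S-i}$. Since also $\nu_i\le\lambda_i\nu_S$,
\begin{equation}\label{eq:radii}
r_i^2\le25\lambda_i^2r_S^2,\qquad\sum_{i\le S}\frac1{\lambda_i}\le2,\qquad\delta^2r_S^2=\frac{8\kappa n_S\sigma^2}N .
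\end{equation}
It suffices to show that $\EB\|\Agg-\mu\|^2\lesssim\delta^2r_S^2$.

\paragraph{Good groups.} Group $i$ consists of the first $n_i$ slots. Let $\rho_i$ be the smallest radius of a closed ball around $\mu$ containing more than half of its messages. Every message in that ball has a majority within distance $2\rho_i$, so $z_i$ does too. Two majorities intersect, and thus $\|z_i-\mu\|\le3\rho_i$. Call the group \emph{good} if $\rho_i\le r_i$, and \emph{bad} otherwise.

An honest message of group $i$ has variance at most $v_i$. It is therefore farther than $r_i$ from $\mu$ with probability at most $\theta=\delta\gamma/2$. Let $W$ count these messages together with the Byzantine ones in the group. A convex function of a hypergeometric variable has expectation at most that for the corresponding binomial variable \cite[Theorem 4]{hoeffding}. Applying this to the number of Byzantine slots gives $\EB e^{tW}\le(1-p+pe^t)^{n_i}$ for $t\ge0$, where $p=\delta+(1-\delta)\theta$. Since $1-2p\ge\gamma(1+\gamma)/2>0$, Chernoff's bound gives $\PB(W\ge n_i/2)\le(4p(1-p))^{n_i/2}$.

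Let $x=(1-\gamma^2)^{1/4}=e^{-h/4}$. Then $x\ge x^2\ge1-\gamma$, and
\[
1-x=\frac{\gamma^2}{(1+x)(1+x^2)}\le\frac{\gamma^2}{(2-\gamma)^2}\le\frac{\gamma^2(1+\gamma)^2}4\le(1-2p)^2 .
\]
So $4p(1-p)\le x$, and group $i$ is bad with probability at most $q_i=e^{-hn_i/8}$.

Since $h\ge\ln(4/3)$ for $\delta\le1/4$, we have $e^{-h/(32\delta)}\lesssim\delta^2$ for all $\delta$. We claim that
\begin{equation}\label{eq:q}
\sqrt{q_1}\lesssim\delta^2\lambda_1^{-3},\qquad q_{i+1}\lesssim\delta^2\lambda_i^{-3}\quad(i<S).
\end{equation}
The first bound follows from $n_1\ge(1/\delta+f)/2$ and $e^{-hf/32}\lesssim\lambda_1^{-3}$. If $n_{i+1}=m$, then $q_{i+1}=q_1$ and the second follows from the first. Otherwise $n_{i+1}\ge24(1/\delta+\lambda_{i+1}/h)$, so $q_{i+1}\le e^{-3h/\delta}\lambda_i^{-3}$.

The clipping radii ensure that $\|\Agg-y_i\|\le6\sum_{j\ge i}r_j\le21r_i$ always. If groups $1,\dots,i$ are good, then $\|z_{j+1}-z_j\|\le6r_j$ for $j<i$, and so $y_i=z_i$. We split the expected squared error into three parts.

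\paragraph{Group 1 is bad.} Then $\|\Agg-\mu\|\le24\rho_1$. At least $a=\lceil n_1/2\rceil-f$ honest messages are at distance at least $\rho_1$ from $\mu$. If $n_1=m$, then $a\ge\gamma m/2$. If $n_1<m$, then $n_1\ge24f$ and $a\ge11n_1/24\ge11$. In both cases $a\ge1$ and $n_1/a\le3/\gamma$. A union bound gives
\[
\PB(\rho_1^2>t)\le\binom{n_1}a\Big(\frac{v_1}t\Big)^a\le\Big(\frac{3ev_1}{\gamma t}\Big)^a\le\Big(\frac{3r_1^2}t\Big)^a .
\]
If $a\ge3$, then $\EB\rho_1^4\le27r_1^4$. By Cauchy--Schwarz and \eqref{eq:q}, this part contributes $\lesssim\delta^2\lambda_1^{-3}r_1^2$. If $a\le2$, then $n_1=m\le2f+4$. Hence $\delta\ge1/6$ and $h\le2\gamma\le8/m$, so $\lambda_1\le4$. The same bound then follows from $\EB\rho_1^2\le n_1v_1/a\le r_1^2$.

\paragraph{The first bad group is $i+1$.} Then $\|\Agg-\mu\|\le24r_i$, which contributes $\lesssim\delta^2\lambda_i^{-3}r_i^2$ by \eqref{eq:q}. By \eqref{eq:radii}, all contributions so far sum to $\lesssim\delta^2r_S^2$.

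\paragraph{All groups are good.} Then $\|y_S-\mu\|\le3r_S$. Each clipped point $y_S+\clip_{6r_S}(x_k-y_S)$ is within $9r_S$ of $\mu$ and within $D_k=(\|x_k-\mu\|-3r_S)_+$ of $x_k$. Let $G$ be the honest slots of group $S$ and $M=n_S-|G|$. We obtain
\[
n_S\|\Agg-\mu\|\le\Big\|\sum_{k\in G}(x_k-\mu)\Big\|+\sum_{k\in G}D_k+9r_SM .
\]
We bound the unconditional second moment of the right side. Given $G$, the honest messages are independent with mean $\mu$, and $\EB D_k\le v_S/r_S$ and $\EB D_k^2\le v_S$. Also $\EB M^2\le n_S^2\delta^2+n_S\delta\le2n_S^2\delta^2$, since $n_S\ge1/\delta$. Using $v_S\le\delta r_S^2$, this part contributes
\begin{equation}\label{eq:good}
\lesssim\frac{v_S}{n_S}+\frac{v_S^2}{r_S^2}+\delta^2r_S^2\lesssim\delta^2r_S^2 .
\end{equation}
This completes the proof. \qed

\section{Proofs for Section 4}
A scalar scenario with gradient law $\DM$ and mean $\mu$ can be attached to any objective $F$ on $\RB$. Take $\ell(w,\xi)=F(w)+(\xi-\mu)w$ with $\xi\sim\DM$, and translate the attack by $F'(w_t)-\mu$ in iteration $t$. By equivariance and the fresh permutations,
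\[
u_t=F'(w_t)+e_t,
\]
where the $e_t$ are independent copies of $e=\Agg-\mu$. For the lower bounds we may take $w_0=0$.

\subsection{Proof of Lemma~\ref{lem:plain}}
Put $a=\eta L$. If $T=1$, a quadratic with $|F'(0)|=\sqrt{2LF_0}$ proves the claim. So let $T\ge2$.

First take $F(w)=\frac{L'}2\big(w\pm\sqrt{2F_0/L'}\big)^2$ with $L'=\min\{L,1/(2\eta T)\}$. With the same errors $e_t$, the gradients of the two runs at time $t\le T$ differ by $2(1-\eta L')^t\sqrt{2L'F_0}\ge\sqrt{2L'F_0}$. Hence $\EM\gtrsim\sqrt{L'F_0}$. This finishes the proof if $aT\le4$. Otherwise it gives $\EM\gtrsim\sqrt{LF_0/(aT)}$.

Now let $aT>4$ and take $F(w)=Lw^2/2$. Then $g_t=F'(w_t)=-\sum_{i<t}c_ie_{t-1-i}$, where $c_i=a(1-a)^i$. If $\EB|e|=\infty$, then $\EM=\infty$. Otherwise $\EB|g_t|\ge|\sum_{i<t}c_i|\,|\EB e|$. For independent centered variables $X_i$, the Marcinkiewicz--Zygmund inequality states that $\EB|\sum_iX_i|\gtrsim\EB(\sum_iX_i^2)^{1/2}$. Together with Jensen's inequality, it gives
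\[
2\EB|g_t|\ge\EB|g_t-\EB g_t|\gtrsim\Big(\sum_{i<t}c_i^2\Big)^{1/2}\EB|e-\EB e| .
\]
If $a\le1$ and $t\ge1/a$, then $\sum_{i<t}c_i=1-(1-a)^t\ge1/2$ and $\sum_{i<t}c_i^2=a(1-(1-a)^{2t})/(2-a)\ge a/4$. If $a>1$ and $t$ is odd, then $\sum_{i<t}c_i=1+(a-1)^t\ge a/2$ and $\sum_{i<t}c_i^2\ge a^2$. Since $|\EB e|+\EB|e-\EB e|\ge R$, at least a third of the times $t<T$ have $\EB|g_t|\gtrsim\sqrt aR$. Multiplying the two lower bounds on $\EM$ gives $\EM^2\gtrsim R\sqrt{LF_0/T}$. \qed

\subsection{Proof of Lemma~\ref{lem:norm}}
We may assume $T^{-1/2}\le\tau\le1$, so the hypothesis reads $16\Delta^2\tau^2T\le LF_0$. Compare $\Agg$ with the midpoint of the two means. Either $\PB(e\ge\Delta/2)\ge(1-\tau)/2$ in the scenario with the smaller mean, or $\PB(e\le-\Delta/2)\ge(1-\tau)/2$ in the other. We treat the first case; the second is its mirror image.

Let $F'(w)=\clip_{\Delta/4}(L(w-w^*))$, with $w^*$ chosen below. Then $|F'|=\Delta/4$ outside the open interval $I$ of length $\Delta/(2L)$ centered at $w^*$. Whenever $e_t\ge\Delta/2$, the iterate moves left. Hence $w_{t+1}-w_t\le\eta X_t$ for independent signs $X_t$ with mean $\tau$. It suffices to keep a constant expected fraction of the iterates outside $I$. Put $k=\lfloor1/(4\tau^2)\rfloor\le T/4$. Each of the following choices satisfies $F(0)-\inf F\le\Delta|w^*|/4\le F_0$.

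\emph{Case 1: $\eta\ge\Delta/(2L)$.} Take $w^*=\Delta/(4L)$. The iterates lie in $\eta\mathbb Z$, which misses $I$.

\emph{Case 2: $\eta\sqrt k>\Delta/L$.} Take $w^*=0$. Let $A$ be the event that $k$ given consecutive signs sum to at most $-\sqrt k/2$. For unbiased signs the fourth moment of the sum is at most $3k^2$, so the Paley--Zygmund inequality gives $A$ probability at least $3/32$. The likelihood ratio of unbiased to biased signs has second moment $(1-\tau^2)^{-k}\le4/3$ under the biased law. By Cauchy--Schwarz, $\PB(A)\ge\frac34(3/32)^2\ge1/200$. On this event $w_t$ and $w_{t+k}$ cannot both lie in $I$. Thus $\PB(w_t\notin I)+\PB(w_{t+k}\notin I)\ge1/200$, and we sum over $t<T-k$.

\emph{Case 3: neither holds.} Then $\eta/(2\tau)\le\eta\sqrt{k+1}\le2\Delta/L$. For $t\le T$,
\[
\EB(w_t)_+\le\eta(\tau T+\sqrt T)\le2\eta\tau T\le\frac{8\Delta\tau^2T}L\le\frac{F_0}{2\Delta}.
\]
Take $w^*=4F_0/\Delta$. Then $I\subset(3F_0/\Delta,\infty)$, so $\PB(w_t\in I)\le1/6$. \qed

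\subsection{Proof of Theorem~\ref{thm:rate}}
Write $\epsilon=\epsilon(\nu)$.

\paragraph{Lower bounds.} For the plain update, Theorem~\ref{thm:lower} supplies $R\gtrsim\sigma\sqrt{\kappa\nu/N}$ in (a) and (b). Lemma~\ref{lem:plain} and $TN\le\CM$ give the claim.

For the normalized update, fix $\Delta>0$ and put $b=\kappa\sigma^2/(400\Delta^2)$ and $x=N/(b\nu)$. We find scenarios with mean gap $\Delta$ whose total variation distance $\tau$ satisfies $\tau^2\lesssim x$.

In (a), we have $x=B/b$, where $B$ is the common batch size. If $B\le b$, use Lemma~\ref{lem:two} with $n=0$ and $b'=B$. Otherwise use $\tau\le1$.

In (c) with $\delta\le1/3$, use \eqref{eq:clean}, $\tau^2\le\tau$ and $\kappa\nu_\infty\le12$.

In (c) with $\delta>1/3$, we have $\nu\le3f$ and $h\nu\le2$. We may assume $x\le1/6$, so that $N/b\le f/2$. Lemma~\ref{lem:two} applies with $n=\lfloor N/b\rfloor$ and $b'=2N/f$, and gives
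\[
\tau\le\frac N{fb}+\sqrt{\frac{6hN}b}\le3x+\sqrt{12x}\lesssim\sqrt x .
\]

In all cases $\Delta^2\tau^2T\lesssim LF_0(\Delta/\epsilon)^4$. So Lemma~\ref{lem:norm} applies when $\Delta$ is a small enough universal multiple of $\min\{\sqrt{LF_0},\epsilon\}$.

\paragraph{Upper bounds.} Take $N=\nu B^*(\nu)$ and $T=\lfloor\CM/N\rfloor$. Then $\kappa\nu\sigma^2/N=\epsilon^2$ and $LF_0/T\asymp\epsilon^2$. Write $g_t=\nabla F(w_t)$. In (b), use Algorithm~\ref{alg}. In (a) and (c), use it with $S=1$ and with $n_1$ replaced by $n=\min\{m,\lceil24\nu\rceil\}$. Its batch size is then $\lceil N/(4n)\rceil$, which has order $B^*(\nu)$ and is at most $B^*(\nu)$.

The following statements hold conditionally on the past. In (b), Theorem~\ref{thm:upper} gives $\EB\|u_t-g_t\|^2\lesssim\epsilon^2$. If $n=m$, the proof in Appendix~\ref{app:upper} applies unchanged and gives $\EB\|u_t-g_t\|^2\lesssim\kappa n\sigma^2/N\lesssim\epsilon^2$. If $n<m$, which occurs only in (c), then $n\ge24(1/\delta+1/h)$. The single group is then good with probability at least $1-e^{-3}$, and \eqref{eq:good} bounds the squared error on that event. So in all cases there is an event $A_t$ of probability at least $3/4$ with $\EB[\|u_t-g_t\|{\bf 1}_{A_t}]\lesssim\epsilon$.

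For the plain update take $\eta=1/L$. Smoothness gives
\[
F(w_{t+1})\le F(w_t)-\frac{\|g_t\|^2}{2L}+\frac{\|u_t-g_t\|^2}{2L}.
\]
Summing yields $\frac1T\sum_{t<T}\EB\|g_t\|^2\lesssim\epsilon^2$, and hence $\EM\lesssim\epsilon$.

For the normalized update take $\eta=\sqrt{F_0/(LT)}$. As in \cite{cutkosky}, we have $\langle g_t,u_t/\|u_t\|\rangle\ge\|u_t\|-\|u_t-g_t\|\ge\|g_t\|-2\|u_t-g_t\|$. Use this on $A_t$, and use the lower bound $-\|g_t\|$ outside $A_t$. Smoothness gives
\[
\EB F(w_{t+1})\le\EB F(w_t)-\frac\eta2\,\EB\|g_t\|+O(\eta\epsilon)+\frac{L\eta^2}2 .
\]
Summing yields $\EM\lesssim\sqrt{LF_0/T}+\epsilon\lesssim\epsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:batch}}
Fix $\Delta>0$ and put $b=\kappa\sigma^2/(400\Delta^2)$. We claim that two scenarios with mean gap $\Delta$ satisfy
\[
\tau^2\lesssim\frac n\nu\min\{1,B^2/b^2\}.
\]
We can always achieve $\tau\le\min\{1,B/b\}$: when $B\le b$, apply Lemma~\ref{lem:two} with no large slots and $b'=B$. This proves the claim in case (i). It also proves it in case (ii) when $n>f/2$, because $\nu\le3f$. In case (ii) with $n\le f/2$, apply Lemma~\ref{lem:two} with $b'=0$. If $B\le b$, no large slots are needed and $\tau=0$. If $B>b$, taking $n$ large slots gives $\tau^2\le6hn\le12n/\nu$.

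Write $\epsilon=\epsilon(\nu)$. We have $T\le\CM/(nB)$, \ $\CM/\nu=B^*LF_0/\epsilon^2$ \ and \ $b\asymp B^*\epsilon^2/\Delta^2$. Therefore
\[
\Delta^2\tau^2T\lesssim LF_0\min\Big\{\frac{B^*}B\Big(\frac\Delta\epsilon\Big)^2,\ \frac B{B^*}\Big(\frac\Delta\epsilon\Big)^6\Big\}.
\]
Lemma~\ref{lem:norm} now applies when $\Delta$ is a small enough universal multiple of the claimed bound. \qed

\end{document}
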